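\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathcal G_r(B)}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Exact worst-case rates for empirical Bayes estimation based on generalized Laguerre series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study empirical Bayes estimation on the half-line under the condition of Benhaddou and Connell: the $l$th generalized Laguerre coefficient of the numerator of the Bayes rule has an unbiased estimator with squared $L^2$-norm $O(l^\beta)$. The marginal density is bounded and locally positive, and both it and the numerator have local smoothness $r$. In the worst case over mixing distributions, we show that the minimax risk has exact order $N^{-2r/(2r+2\beta+3)}$ at a point and $N^{-2r/(2r+2\beta+2)}$ on average over an interval. For $0\le d\le1$, the points where it is not $o(N^{-2r/(2r+2\beta+3-d)})$ form a set of Hausdorff dimension at most $d$, and this bound is attained. Adaptation to $r$ replaces $N$ by $N/\ln N$, even for the averaged risk. The least favorable families can be arbitrarily small perturbations of the exponential family with a compact parameter interval. Consequently, no estimator achieves the rate stated by Benhaddou and Connell under their hypotheses. For $r\ge4$, their estimator also misses that rate in the unperturbed exponential model with an exponential prior.\\

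{\bf AMS Subject Classification: 62C12, 62G05, 62G20}
\end{abstract}

\section{Introduction}

Empirical Bayes (EB) methods use past repetitions of an experiment to imitate a Bayes rule whose prior is unknown. Let $\theta_1,\dots,\theta_N$ be unobserved independent draws from a prior density $g$ on $\Theta\subset(0,\infty)$. We observe independent $X_1,\dots,X_N>0$, where $X_i$ has the known mixing (conditional) density $q(x\mid\theta_i)$. For a new observation $y$, the Bayes rule under squared loss is
\[
t(y)=\frac{\int\theta q(y\mid\theta)g(\theta)d\theta}{\int q(y\mid\theta)g(\theta)d\theta}=\frac{\Psi(y)}{p(y)},
\]
and the excess posterior risk of an estimator $\widehat t$ is $R_N(y;\widehat t,g)=\EE[\widehat t(y)-t(y)]^2$.

One group of nonparametric methods estimates $\Psi$ and $p$ separately; see Robbins~(1956), Singh~(1979) and Pensky~(1997). Another fits $t$ by least squares; see Robbins~(1983) and, for wavelets, Pensky and Alotaibi~(2005) and Benhaddou and Pensky~(2013). The last paper also gives pointwise lower bounds. For the integrated risk in the normal and Poisson models, lower bounds and sharp rates appear in Polyanskiy and Wu~(2021) and Chen and Wu~(2026).

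Benhaddou and Connell~(2021), hereafter BC, carried the least squares method over to generalized Laguerre functions. Their theory describes the mixing distribution by one number $\beta$, the growth exponent of the unbiased estimators of the Laguerre coefficients of $\Psi$ (Assumption A below). Their Theorem~1 states the rate
\begin{equation}\label{bc}
R_N(y;\widehat t,g)=O\Big(N^{-\frac{2r}{2r+(\beta\vee1)+1}}\Big)
\end{equation}
when $p$ and $\Psi$ have $r$ continuous derivatives near $y$ and $p(y)>0$. (We take their free parameter $s$ larger than $r$, so that their $r^*$ equals $r$.)

In the present work, we find the best rates that Assumption A and local smoothness can guarantee when $p$ is bounded. They are $N^{-2r/(2r+2\beta+3-d)}$, with $d=0$ for a single point, $d=1$ for the average over an interval, and $0<d<1$ for exceptional sets of Hausdorff dimension $d$. One estimator attains all of them. The matching lower bounds hold for small perturbations of standard families and show that \eqref{bc} is impossible in general. We also determine the worst-case price of adaptation to $r$, a problem left open in BC, and show that for $r\ge4$ their estimator violates \eqref{bc} in their own exponential example.

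\subsection{Layout of the paper}

Section 2 defines the estimators and constructs the least favorable mixing distributions. Section 3 evaluates the bias and the variance, states the main results and compares them with earlier work. All proofs are in the appendix.

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,\infty)$ or $\ell^2$. The space $C^s$ is the usual one for integer $s$ and the H\"older space otherwise. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Positive constants $c,C$ may depend on the fixed parameters of the problem, but not on $N$, the bandwidth or the running indices.

Fix nondegenerate compact intervals $I\subset I'\subset J\subset(0,\infty)$, each in the interior of the next. For $r>0$, let $\GG$ be the class of priors with finite mean such that
\[
\|p\|_\infty\le B,\qquad \inf_Jp\ge1/B,\qquad \|p\|_{C^r(J)}\vee\|\Psi\|_{C^r(J)}\le B.
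\]
For $d\in[0,1]$, put
\[
D=2\beta+3-d,\qquad \psi_d(N)=N^{-\frac{2r}{2r+D}}.
\]
For a Laguerre index $l$ we always write $\lambda=(l+1)^{1/2}$.

\section{Estimation Algorithm}

Fix $a\ge0$ and consider the orthonormal basis
\[
\varphi_l(x)=\Big[\frac{l!}{\Gamma(l+a+1)}\Big]^{1/2}x^{a/2}e^{-x/2}L_l^{(a)}(x),\qquad l\ge0.
\]
The following condition is Assumption A.2 of BC.

\medskip\noindent
{\bf Assumption A.} There are functions $U_l$ and constants $c_u>0$, $\beta\ge0$ such that, for all $\theta\in\Theta$ and $l\ge0$,
\begin{equation}\label{A}
\int_0^\infty q(x\mid\theta)U_l(x)dx=\theta\int_0^\infty q(x\mid\theta)\varphi_l(x)dx,\qquad \|U_l\|^2\le c_u(l^\beta\vee1).
\end{equation}

Let $\widehat c_l=N^{-1}\sum_iU_l(X_i)$. The estimator of BC is
\begin{equation}\label{bcest}
\widehat t_M=\sum_{l<M}\widehat\vartheta_l\varphi_l,\qquad
\widehat\vartheta=(\widehat{\bf A}+\delta{\bf I})^{-1}\widehat{\bf C},\qquad \delta=MN^{-1/2},
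\end{equation}
where $\widehat{\bf C}=(\widehat c_l)_{l<M}$ and $\widehat A_{lk}=N^{-1}\sum_i\varphi_l(X_i)\varphi_k(X_i)$. Its target $t_M$ is the projection of $t$ in $L^2(p)$ onto $\mathcal V_M={\rm span}\{\varphi_l:l<M\}$.

\subsection{Smoothing of the generalized Laguerre coefficients}

We combine the same statistics $\widehat c_l$ with the ratio method of Pensky~(1997). Fix an integer $\bar r$ and a kernel $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\bar r$. Let $\mathcal H=\{2^{-j}\bar h:j\ge0\}$, where $\bar h=1\wedge{\rm dist}(I,\partial J)$. For $y\in I$ and $h\in\mathcal H$, put
\[
K_{h,y}(x)=\frac1hK\Big(\frac{x-y}h\Big),\qquad W_{h,y}=\sum_{l\ge0}\langle K_{h,y},\varphi_l\rangle U_l,
\]
\[
\widehat\Psi_h(y)=\frac1N\sum_{i=1}^NW_{h,y}(X_i)=\sum_{l\ge0}\langle K_{h,y},\varphi_l\rangle\widehat c_l,\qquad
\widehat p_h(y)=\frac1N\sum_{i=1}^NK_{h,y}(X_i).
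\]
The variances are controlled by the known quantity
\[
V_h(y)=\sum_{h'\in\mathcal H,\ h'\ge h}\big(\|W_{h',y}\|^2+\|K_{h',y}\|^2\big).
\]
Estimators $\widehat\Psi$ and $\widehat p$ are turned into an EB estimator by
\begin{equation}\label{ratio}
\widehat t=\frac{(\widehat\Psi\vee0)\wedge B}{\widehat p\vee B^{-1}}.
\end{equation}
If $r$ is known, let $\widehat t^{\,o}(y)$ be \eqref{ratio} for $\widehat\Psi_h(y)$ and $\widehat p_h(y)$, where $h\in\mathcal H$ minimizes $h^{2r}+V_h(y)/N$.

If $r$ is unknown, we use the median of means (Nemirovsky and Yudin~(1983)) and a selection rule of the type of Goldenshluger and Lepski~(2011). Take $n=\lceil16\ln N\rceil$ disjoint blocks of $\lfloor N/n\rfloor$ observations. Let $\widetilde\Psi_h$ be a median of the block averages of $W_{h,y}$. Using only bandwidths in $\mathcal H\cap[1/N,1]$, define
\[
s_h=2\Big(\frac{BV_h(y)}{\lfloor N/n\rfloor}\Big)^{1/2},\qquad
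\Lambda(h)=\max_{h'\le h}\big(|\widetilde\Psi_h-\widetilde\Psi_{h'}|-2s_{h'}\big)_+ .
\]
Estimate $\Psi(y)$ by $\widetilde\Psi_{\widehat h}$, where $\widehat h$ minimizes $\Lambda(h)+2s_h$. Estimate $p(y)$ in the same way, with $K_{h,y}$ in place of $W_{h,y}$. Denote the resulting estimator \eqref{ratio} by $\widehat t^{\,*}(y)$. It uses $B$ and $\bar r$, but not $r$.

\subsection{Examples and derivation of the functions $U_l(x)$}

We start from any family of densities $q_0$ with the following properties.

\medskip\noindent
{\bf Assumption B.} The parameter set is $\Theta=[\theta_0-\Delta,\theta_0+\Delta]$ with $0<\Delta<\theta_0$, and $q_0$ is positive and infinitely differentiable on $J\times\Theta$. Each function $q_0(x\mid\cdot)$ extends holomorphically to a fixed complex neighborhood of $\Theta$, on which $|q_0(x\mid\theta)|\le Q(x)$ for a bounded integrable $Q$.

\begin{example}
Assumption B holds for the exponential, Rayleigh and Weibull ($\alpha\ge1$) densities
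\[
\theta e^{-\theta x},\qquad \theta xe^{-\theta x^2/2},\qquad \alpha\theta x^{\alpha-1}e^{-\theta x^\alpha}.
\]
It holds for the ${\rm Beta}(\alpha,\theta)$ density if $\alpha\ge1$, $\Theta\subset(1,\infty)$ and $J\subset(0,1)$.
\end{example}

Next we choose the set on which estimation will be hard. Let $F_0$ consist of one arbitrary point of $I$, and let $F_1=I$. For $0<d<1$, let $F_d$ be the symmetric Cantor subset of $I$ whose $j$th generation consists of $2^j$ intervals of length $|I|\,[2^j(j+1)]^{-1/d}$. This set has Hausdorff dimension $d$ (Mattila~(1995), Section 4.11). For small $h$, it is covered by $Ch^{-d}/\ln(e/h)$ intervals of length $h$.

The first lemma provides functions that are large on $F_d$ although all their Laguerre coefficients are small.

\begin{lemma}\label{lem:omega}
Let $\beta\ge0$ and $d\in[0,1]$. For all small $h>0$ there are $\omega_{h,0},\omega_{h,1}\in C_c^\infty(I')$ with integral zero such that $|\omega_{h,0}|\vee|\omega_{h,1}|\ge1/2$ on $F_d$ and, for all $s\ge0$ and $l\ge0$,
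\[
\|\omega_{h,j}\|_{C^s}\le C_sh^{-s},\qquad
|\langle\omega_{h,j},\varphi_l\rangle|\le Ch^{D/2}\lambda^\beta\big[(h\lambda)\wedge(h\lambda)^{-1/4}\big].
\]
\end{lemma}

Let $T_k(\theta)=\cos\big(k\arccos((\theta-\theta_0)/\Delta)\big)$ be the Chebyshev polynomials of $\Theta$. By Assumption B and Bernstein's bound for the Chebyshev coefficients of an analytic function, there is $\varrho>1$ such that
\[
q_0(x\mid\theta)=\sum_{k\ge0}e_k^0(x)T_k(\theta),\qquad |e_k^0|\le2\varrho^{-k}Q.
\]
Fix $r_0>0$ and put $h_k=\varrho^{-k/(2r_0+D)}$. Then
\begin{equation}\label{eps}
\epsilon_k:=h_k^{r_0+D/2}=\varrho^{-k/2},\qquad |e_k^0|\le2\epsilon_k^2Q.
\end{equation}
Rescale one smooth compactly supported function with integral zero to disjoint intervals of lengths $c(k+1)^{-2}$ in $J\setminus I'$. This gives an orthonormal system $f_k$, $k\ge0$, with
\[
\int f_k=0,\qquad \|f_k\|_{L^1}\le C(k+1)^{-1},\qquad \|f_k\|_{C^s}\le C_s(k+1)^{2s+1}.
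\]
For each sufficiently large multiple $k$ of $6$, put
\[
b_k=h_k^{r_0}\omega_{h_k,0},\qquad b_{k+3}=h_k^{r_0}\omega_{h_k,1},
\]
and let all other $b_k$ be zero. Our mixing distribution is
\begin{equation}\label{q}
q(x\mid\theta)=q_0(x\mid\theta)+\eta\sum_{k\ge0}[\epsilon_kf_k(x)+b_k(x)]T_k(\theta)=:\sum_{k\ge0}e_k(x)T_k(\theta).
\end{equation}
For every $s\ge0$,
\begin{equation}\label{Cs}
\|\epsilon_kf_k+b_k\|_{C^s}\le C_sh_k^{r_0-s}.
\end{equation}
Hence $q-q_0$ is analytic in $\theta$, vanishes for $x\notin J$, and is $O(\eta)$ in $C^s$ uniformly in $\theta$ for each $s<r_0$.

\begin{lemma}\label{lem:U}
Let $q_0$ satisfy Assumption B. For all sufficiently small $\eta>0$ outside a countable set, \eqref{q} is a bounded family of probability densities with $q\ge q_0/2$. It satisfies Assumption A with the given $a$ and $\beta$, and $\|U_l\|_\infty\le C\lambda^\beta\ln(e\lambda)$.
\end{lemma}

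\begin{remark}
Multiplication by $\theta$ shifts Chebyshev coefficients by one place. If $b_k\ne0$, changing the moment $\int T_{k+1}g$ therefore changes $\Psi$ on $I$ essentially by a multiple of $b_k$. The data register this change only through the much smaller function $e_{k+1}$.
\end{remark}

\section{Minimax convergence rates and adaptivity}

\subsection{Asymptotic evaluation of the bias term}

\begin{lemma}\label{lem:bias}
Let Assumption A hold and $0<r\le\bar r$. The series defining $W_{h,y}$ converges absolutely in $L^2$. Uniformly in $g\in\GG$, $y\in I$ and $h\in\mathcal H$,
\[
|\EE\widehat\Psi_h(y)-\Psi(y)|\vee|\EE\widehat p_h(y)-p(y)|\le C_0h^r.
\]
\end{lemma}

The projection $t_M$ has no such local property. For the exponential family, BC take $a=2$ so that $U_l=\varphi_l'$ is square integrable. All elements of $\mathcal V_M$ then vanish at the origin, while $t$ does not. The resulting error spreads to every interval.

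\begin{lemma}\label{lem:sat}
Let $q(x\mid\theta)=\theta e^{-\theta x}$, $g(\theta)=e^{-\theta}$ on $(0,\infty)$, and $a=2$. For each measurable $E\subset I$ of positive measure there is $c>0$ such that $\int_E(t_M-t)^2\ge cM^{-3/2}$ for all large $M$.
\end{lemma}

\subsection{Asymptotic evaluation of the variance term}

\begin{lemma}\label{lem:var}
Under Assumption A,
\[
\sup_{y\in I}V_h(y)\le Ch^{-2\beta-3},\qquad \int_IV_h(y)dy\le Ch^{-2\beta-2}.
\]
For each $d\in[0,1]$, one has $V_h(y)=o(h^{-D})$ as $h\to0$ for all $y\in I$ outside a set of Hausdorff dimension at most $d$.
\end{lemma}

\subsection{Convergence rates and minimax optimality}

\begin{theorem}\label{th:up}
Let Assumption A hold, let $0<r\le\bar r$, and put $\bar R_N(y)=\sup_{g\in\GG}R_N(y;\widehat t^{\,o},g)$. Then
\[
\sup_{y\in I}\bar R_N(y)=O(\psi_0(N)),\qquad \int_I\bar R_N(y)dy=O(\psi_1(N)).
\]
For each $d\in[0,1]$, one has $\bar R_N(y)=o(\psi_d(N))$ for all $y\in I$ outside a set of Hausdorff dimension at most $d$. The same statements hold for $\widehat t^{\,*}$ with $N/\ln N$ in place of $N$ in the rates.
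\end{theorem}

For a probability measure $\mu$, write $R_N(\mu;\widehat t,g)=\int R_N(y;\widehat t,g)\mu(dy)$. Let $g_0$ be the arcsine density on $\Theta$.

\begin{theorem}\label{th:low}
Fix $a,\beta\ge0$, $d\in[0,1]$, $r_0>0$ and a family $q_0$ satisfying Assumption B. Let $q$ be the family \eqref{q}, with $\eta$ as in Lemma \ref{lem:U}. For every $r\ge r_0$, every sufficiently large $B$ and every probability measure $\mu$ on $F_d$, the following statements hold.
\begin{enumerate}
\item[(i)] For all large $N$,
\[
\inf_{\widehat t}\sup_{g\in\GG}R_N(\mu;\widehat t,g)\ge c\,\psi_d(N).
\]
\item[(ii)] For any estimators $\widehat t_N$ and any positive numbers $\alpha_N=o(\psi_d(N))$, there is a fixed prior $g\in\GG$ with $\limsup_NR_N(\mu;\widehat t_N,g)/\alpha_N=\infty$.
\item[(iii)] Under $g_0$, the functions $p$ and $\Psi$ are infinitely differentiable on $J$. If $R_N(\mu;\widehat t_N,g_0)=O(N^{-\tau})$ for some $\tau>2r/(2r+D)$, then for all large $N$,
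\[
\sup_{g\in\GG}R_N(\mu;\widehat t_N,g)\ge c\,\psi_d(N/\ln N).
\]
\end{enumerate}
\end{theorem}

Thus every bound in Theorem \ref{th:up} is sharp. For the pointwise rate, take $d=0$. For the averaged rate, take $d=1$ and $\mu$ uniform on $I$. Taking point masses on $F_d$ shows that the set where the minimax risk is not $o(\psi_d(N))$ can have dimension exactly $d$. Finally, an estimator that attains the optimal rate up to logarithms for some $r'>r$, with $B$ large, satisfies the hypothesis of (iii). The logarithm paid by $\widehat t^{\,*}$ is therefore necessary.

\begin{corollary}\label{cor}
Let $a,\beta\ge0$, let $r\ge1$ be an integer, and let $y\in I$. There is a mixing distribution such that every sequence of estimators violates \eqref{bc} for some fixed prior, although all hypotheses of Theorem 1 of BC hold. If $\beta>0$, one mixing distribution serves for all $y\in I$.
\end{corollary}

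For the estimator \eqref{bcest}, no perturbation of the model is needed.

\begin{theorem}\label{th:sat}
In the setting of Lemma \ref{lem:sat}, Assumption A holds with $U_l=\varphi_l'$ and $\beta=1$. If $M\to\infty$ and $M=O(N^{1/10})$, then
\[
\liminf_{N\to\infty}M^{3/2}\int_IR_N(y;\widehat t_M,g)dy>0,
\]
and $\limsup_NM^{3/2}R_N(y;\widehat t_M,g)>0$ for almost every $y\in I$.
\end{theorem}

\begin{remark}
In Theorem \ref{th:sat}, $p$ and $\Psi$ are analytic. For $r\ge4$, the level $M\asymp N^{1/(2r+2)}$ prescribed by BC gives an averaged risk of at least $cN^{-3/(4r+4)}$, whereas \eqref{bc} reads $N^{-r/(r+1)}$. Their bias calculation treats the $\varphi_l$ as concentrated within $O(1/M)$ of $y$. Lemma \ref{lem:sat} shows that the resulting bound, their Lemma 1, does not hold.
\end{remark}

\begin{remark}
The closest earlier result is that of Benhaddou and Pensky~(2013). They obtain the rate $N^{-2r/(2r+1+(\alpha\vee0))}$ when the analogues of $U_l$ for scaling functions at level $m$ have squared norms $O(2^{\alpha m})$. Their lower bound, which BC invoke, assumes that local bumps can be written as signed mixtures of $q$. Assumption A does not provide such a representation. Theorem \ref{th:low} uses instead pairs of priors whose marginals almost coincide near $y$.
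\end{remark}

\begin{remark}
Our rates describe the worst case under Assumption A. Particular families, including the unperturbed exponential family, admit faster rates (Benhaddou and Pensky~(2013)). Since $p\ge1/B$ on $I$, Theorem \ref{th:low} with $d=1$ also bounds from below the regret $\int R_N(y;\widehat t,g)p(y)dy$. This polynomial bound contrasts with the nearly parametric regret for compactly supported priors in the Poisson and normal models (Polyanskiy and Wu~(2021), Chen and Wu~(2026)), although \eqref{q} is also analytic in $\theta$.
\end{remark}

\section{Appendix}

Fix an integer $m\ge\beta+2$. Besides the elementary Laguerre identities in Szeg\H{o}~(1975), Section 5.1, we use the following classical facts.

First, $\sup_l\|\varphi_l\|_\infty<\infty$ for $a\ge0$ (Muckenhoupt~(1970)), and $|e^{-x/2}L_k^{(0)}(x)|\le1$ for $x\ge0$. Second,
\begin{equation}\label{ode}
\mathcal L\varphi_l=\nu_l\varphi_l,\qquad \mathcal Lf=-(xf')'+\Big(\frac x4+\frac{a^2}{4x}\Big)f,\qquad \nu_l=l+\frac{a+1}2.
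\end{equation}
Third, Fej\'er's formula (Szeg\H{o}~(1975), Theorem 8.22.1) states that, for every real $\alpha$, uniformly on $J$,
\begin{equation}\label{fejer}
e^{-x/2}L_n^{(\alpha)}(x)=\frac{n^{\alpha/2-1/4}}{\sqrt\pi\,x^{\alpha/2+1/4}}\cos\Big(2\sqrt{nx}-\frac{\alpha\pi}2-\frac\pi4\Big)+O(n^{\alpha/2-3/4}).
\end{equation}
The normalizing factor of $\varphi_l$ is $l^{-a/2}(1+O(1/l))$, and $(L_n^{(\alpha)})'=-L_{n-1}^{(\alpha+1)}$. Hence Leibniz's rule gives, for each fixed $k\ge0$ and a constant $\gamma_k$, uniformly on $J$,
\begin{equation}\label{deriv}
\frac{d^k\varphi_l}{dx^k}(x)=\frac{\lambda^{k-1/2}}{\sqrt\pi\,x^{k/2+1/4}}\cos(2\lambda\sqrt x+\gamma_k)+O(\lambda^{k-3/2}).
\end{equation}
Fourth, by van der Corput's lemma (Stein~(1993), Section VIII.1), if $\Phi$ is real and $|\Phi''|\ge c\lambda$ on $J$, then $|\int_Je^{i\Phi}f|\le C\lambda^{-1/2}\|f\|_{C^1(J)}$.

\medskip\noindent
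{\bf Proof of Lemma \ref{lem:omega}.} Put $u=h\lambda$. Since $h^{D/2}\lambda^\beta=h^{(3-d)/2}u^\beta$, the coefficient bound will follow from
\begin{equation}\label{goal}
|\langle\omega_{h,j},\varphi_l\rangle|\le Ch^{(3-d)/2}(u^{\beta+1}\wedge u^{-1/4}).
\end{equation}

{\bf The case $d<1$.} Choose $\phi\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$, with vanishing moments of orders $0,\dots,m-1$. Let $Z_j$ be the set of integers $n\equiv j\pmod2$ with ${\rm dist}(nh,F_d)\le h/2$, and put
\[
\omega_{h,j}(x)=\sum_{n\in Z_j}\sigma_n\phi(x/h-n),\qquad \sigma_n=\pm1.
\]
The summands have disjoint supports, and every point of $F_d$ is within $h/2$ of some $nh$. So all requirements except \eqref{goal} hold for any signs. By \eqref{deriv} with $k=0,m$ and Taylor's formula,
\[
|\langle\phi(\cdot/h-n),\varphi_l\rangle|\le\kappa_l:=Ch^{3/2}(u^{m-1/2}\wedge u^{-1/2}).
\]
For $d=0$ we have $|Z_j|\le1$, and \eqref{goal} follows.

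For $0<d<1$ we have $|Z_j|\le Ch^{-d}/\ln(e/h)$. Choose the signs independently at random. By Hoeffding's inequality, the bound
\[
|\langle\omega_{h,j},\varphi_l\rangle|\le\kappa_l\,[8|Z_j|\ln(l+2)]^{1/2}
\]
fails with probability at most $2(l+2)^{-4}$. These probabilities sum to less than one, so some choice of signs satisfies the bound for all $l$. Since $\ln(l+2)\le C\ln(e/h)\ln(e+u)$, we obtain \eqref{goal}.

{\bf The case $d=1$.} Choose a real $\chi\in C_c^\infty(I')$ equal to one on $I$. Put $\chi_h=\chi-ih\chi'$ and
\[
\omega_{h,0}+i\omega_{h,1}=\chi_he^{ix/h}=(-ih\chi e^{ix/h})'.
\]
Again only \eqref{goal} needs proof. For $k\in\{0,m\}$, integration by parts gives
\[
\Big|\int\chi_he^{ix/h}\varphi_l\,dx\Big|=h^k\Big|\int e^{ix/h}\frac{d^k}{dx^k}(\chi_h\varphi_l)\,dx\Big|.
\]
Insert \eqref{deriv}. The leading terms have amplitude of order $\lambda^{k-1/2}$ and phases $x/h\pm2\lambda\sqrt x$, so van der Corput's lemma bounds their integrals by $C\lambda^{k-1}$. All other terms are $O(\lambda^{k-3/2})$. The right-hand side is thus at most $Chu^{k-1}$. Use $k=m$ for $u\le1$ and $k=0$ for $u>1$. $\Box$

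\medskip\noindent
{\bf Proof of Lemma \ref{lem:U}.} The perturbation in \eqref{q} has integral zero, is supported in $J$ and is uniformly $O(\eta)$. Since $q_0$ is bounded below on $J\times\Theta$, the first assertion follows.

From $\theta=\theta_0+\Delta T_1$ and $2T_1T_k=T_{k+1}+T_{|k-1|}$ we obtain
\begin{equation}\label{shift}
\theta q=\sum_{k\ge0}\widetilde e_kT_k,\qquad
\widetilde e_k=\theta_0e_k+\frac\Delta2(e_{k-1}+e_{k+1})\quad(k\ge2),
\end{equation}
where $\widetilde e_0$ and $\widetilde e_1$ are fixed linear combinations of $e_0,e_1,e_2$. The series \eqref{q} and \eqref{shift} converge in $L^2(dx)$. The identity in \eqref{A} therefore holds once
\begin{equation}\label{system}
\langle U_l,e_k\rangle=\langle\varphi_l,\widetilde e_k\rangle\qquad\text{for all }k\ge0.
\end{equation}
We seek $U_l=\sum_nv_nf_n$ with $v\in\ell^2$. The supports of $f_n$ and $b_k$ are disjoint, so \eqref{system} becomes
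\[
(\eta{\bf I}+{\bf H})v=z,\qquad H_{kn}=\epsilon_k^{-1}\langle f_n,e_k^0\rangle,\qquad z_k=\epsilon_k^{-1}\langle\varphi_l,\widetilde e_k\rangle.
\]
By Bessel's inequality and \eqref{eps}, $\sum_nH_{kn}^2\le C\epsilon_k^2$. Thus ${\bf H}$ is a Hilbert--Schmidt operator, and it does not depend on $\eta$ or $l$. Its spectrum is countable, so $\eta{\bf I}+{\bf H}$ has a bounded inverse for all but countably many $\eta$. Fix such an $\eta$.

Put $u_k=h_k\lambda$. By \eqref{eps}, the bound on $\|f_k\|_{L^1}$ and Lemma \ref{lem:omega},
\begin{equation}\label{z}
\epsilon_k^{-1}|\langle\varphi_l,e_k\rangle|\le C\big[\epsilon_k+(k+1)^{-1}+\lambda^\beta(u_k\wedge u_k^{-1/4})\big].
\end{equation}
The sequences $\epsilon_k$ and $u_k$ are geometric. Hence $|z_k|$ obeys the same bound, and $\sum_k(u_k\wedge u_k^{-1/4})^2\le C$ uniformly in $l$. It follows that $\|U_l\|=\|v\|\le C\|z\|\le C\lambda^\beta$, which proves \eqref{A}.

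Finally, $\eta|v_k|\le|z_k|+C\epsilon_k\|v\|$ and $k+1\le C(\ln(e\lambda)+|\ln u_k|)$. Since the $f_k$ have disjoint supports, \eqref{z} gives
\[
\|U_l\|_\infty\le C\sup_k(k+1)|v_k|\le C\lambda^\beta\ln(e\lambda).\qquad\Box
\]

\medskip\noindent
{\bf Proof of Lemma \ref{lem:bias}.} By \eqref{ode}, $\langle K_{h,y},\varphi_l\rangle=\nu_l^{-k}\langle\mathcal L^kK_{h,y},\varphi_l\rangle$ for every $k$. These coefficients therefore decay faster than any power of $l$. So the series for $W_{h,y}$ converges absolutely in $L^2$, and the Laguerre series of $K_{h,y}$ converges uniformly. Since $p\in L^2$ and $\Psi\in L^1$, \eqref{A} and Fubini's theorem yield
\[
\int W_{h,y}\,p=\sum_l\langle K_{h,y},\varphi_l\rangle\int\varphi_l\Psi=\int K_{h,y}\Psi.
\]
Both bounds now follow from Taylor's formula and the moment conditions on $K$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:sat}.} Here $p(x)=(1+x)^{-2}$ and $t(x)=2/(1+x)$. The space $\mathcal V_M$ consists of $xe^{-x/2}$ times the polynomials of degree less than $M$. Put $\ell_k=e^{-x/2}L_k^{(0)}$ and $P_Mt=\sum_{k\le M}\langle t,\ell_k\rangle\ell_k$.

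{\bf The tail $t-P_Mt$.} The second differences $\ell_k-2\ell_{k-1}+\ell_{k-2}=e^{-x/2}L_k^{(-2)}$ vanish at zero and, by \eqref{fejer}, are $O(k^{-5/4})$ on $I$. Their alternating sum over $2\le k\le n$ equals $4\sum_{k\le n}(-1)^k\ell_k+O(1)$. Thus the partial sums of $\sum(-1)^k\ell_k$ are uniformly bounded on $I\cup\{0\}$.

Now $t(x)=2\int_0^\infty e^{-s}e^{-sx}ds$, and the Laguerre generating function gives
\[
e^{-sx}=(1-z)\sum_{k\ge0}z^k\ell_k(x),\qquad z=\frac{2s-1}{2s+1}.
\]
On $I\cup\{0\}$, the terms with $k>M$ contribute $O(|z|^M)$. This follows from $|\ell_k|\le1$ for $z\ge0$ and from Abel summation for $z<0$. Since $|z|\le e^{-4s}\vee e^{-1/s}$,
\begin{equation}\label{tail}
\sup_{I\cup\{0\}}|t-P_Mt|\le C\int_0^\infty e^{-s}|z|^Mds=O(1/M).
\end{equation}

{\bf The difference $\xi=P_Mt-t_M$.} For $k\le M-2$, the function $(1+x)^2(\ell_k-\ell_0)$ belongs to $\mathcal V_M$. The definition of $t_M$ gives $\langle t-t_M,\ell_k-\ell_0\rangle=0$. So $\xi$ is a combination of $\ell_0,\dots,\ell_M$ whose first $M-1$ coefficients are equal. Since $L_M^{(1)}=\sum_{k\le M}L_k^{(0)}$ and $L_M^{(-1)}=L_M^{(0)}-L_{M-1}^{(0)}$, we may write
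\[
\xi=\sum_{j=-1}^1\zeta_jM^{1/4-j/2}e^{-x/2}L_M^{(j)}.
\]
Evaluate this at zero, using $t_M(0)=0$ and \eqref{tail}:
\[
\zeta_1M^{-1/4}(M+1)+\zeta_0M^{1/4}=2+O(1/M).
\]
Hence $\|\zeta\|\ge cM^{-3/4}$. By \eqref{fejer} and the Riemann--Lebesgue lemma, the quadratic form $\zeta\mapsto\int_E\xi^2$ converges, as $M\to\infty$, to
\[
\frac1{2\pi}\int_E\big[(\zeta_1x^{-3/4}-\zeta_{-1}x^{1/4})^2+\zeta_0^2x^{-1/2}\big]dx.
\]
This form is positive definite, so $\int_E\xi^2\ge cM^{-3/2}$. By \eqref{tail}, the same holds for $t-t_M$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:var}.} The function $\widetilde K=(1+h^2\mathcal L)^mK_{h,y}$ is supported in $[y-h,y+h]$ and bounded by $C/h$. Define an $L^2$-valued function of $z>0$ by
\[
S_h(z)=\sum_l(1+h^2\nu_l)^{-m}\varphi_l(z)U_l.
\]
It does not depend on $y$. By orthonormality of the $\varphi_l$ and \eqref{A},
\begin{equation}\label{mass}
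\int_0^\infty\|S_h(z)\|^2dz=\sum_l(1+h^2\nu_l)^{-2m}\|U_l\|^2\le Ch^{-2\beta-2}.
\end{equation}
By \eqref{ode}, $W_{h,y}=\int\widetilde K(z)S_h(z)dz$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{local}
\|W_{h,y}\|^2\le\frac Ch\int_{y-h}^{y+h}\|S_h(z)\|^2dz.
\end{equation}
The first two assertions follow from \eqref{mass}, \eqref{local} and $\|K_{h,y}\|^2=C/h$ by summing geometric series.

Fix $\varepsilon>0$ and let $E_h=\{y\in I:\|W_{h,y}\|^2>\varepsilon h^{-D}\}$. By \eqref{mass} and \eqref{local}, a $2h$-separated subset of $E_h$ has at most $Ch^{-d}/\varepsilon$ points. So $E_h$ is covered by that many intervals of length $4h$. Since $\sum_{h\in\mathcal H}h^{d'-d}<\infty$ for $d'>d$, the points lying in infinitely many $E_h$ form a set of dimension at most $d$. Take the union of these sets over $\varepsilon=1,1/2,1/3,\dots$. Outside it, $\|W_{h,y}\|^2=o(h^{-D})$. As $D>1$, also $V_h(y)=o(h^{-D})$. $\Box$

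\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.} For $g\in\GG$, the estimator \eqref{ratio} satisfies, on $I$,
\[
|\widehat t-t|\le B^2\wedge\big(B|\widehat\Psi-\Psi|+B^3|\widehat p-p|\big).
\]
The variances of $\widehat\Psi_h(y)$ and $\widehat p_h(y)$ are at most $BV_h(y)/N$. By Lemma \ref{lem:bias},
\begin{equation}\label{oracle}
\bar R_N(y)\le C\min_h\{h^{2r}+V_h(y)/N\}.
\end{equation}
Take $h\in\mathcal H$ within a factor two of $\varepsilon N^{-1/(2r+D)}$ and apply Lemma \ref{lem:var}. The choice $\varepsilon=1$ with $d=0,1$ gives the first two bounds. Letting $N\to\infty$ and then $\varepsilon\to0$ gives the third.

Now consider $\widehat t^{\,*}$. A block average deviates from its mean by more than $s_h$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n/8}\le N^{-2}$. Thus, outside an event of probability $CN^{-2}\ln N$, we have $|\widetilde\Psi_h-\Psi(y)|\le C_0h^r+s_h$ for all bandwidths used.

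Since $s_h$ is nonincreasing in $h$, this implies $\Lambda(h)\le2C_0h^r$. Considering the cases $\widehat h\le h$ and $\widehat h>h$, the definition of $\widehat h$ gives $|\widetilde\Psi_{\widehat h}-\widetilde\Psi_h|\le2\Lambda(h)+4s_h$. Therefore
\[
|\widetilde\Psi_{\widehat h}-\Psi(y)|\le5\min_h(C_0h^r+s_h).
\]
The same argument applies to $p(y)$, and the loss on the exceptional events is at most $B^4$. So \eqref{oracle} holds for $\widehat t^{\,*}$ with $V_h(y)\ln N/N$ in place of $V_h(y)/N$ and with $h\ge1/N$. We conclude as before. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:low}.} We may assume that all estimators take values in $\Theta$, since projection onto $\Theta$ does not increase the risk.

{\bf The priors.} Let $\mathcal W$ be the complete metric space of sequences $w=(w_k)_{k\ge1}$ with
\[
\|w\|_*=\sum_{k\ge1}|w_k|h_k^{r_0-r}\le1/4.
\]
Put $g_w=g_0(1+2\sum_{k\ge1}w_kT_k)$ and $w_0=1$. Since $r\ge r_0$, this is a probability density with $g_w\ge g_0/2$, and $\int T_kg_w=w_k$. Hence
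\[
p_w=\sum_{k\ge0}w_ke_k\ge e_0^0/4,\qquad \Psi_w=\sum_{k\ge0}w_k\widetilde e_k.
\]
The contributions of $q_0$ to $p_w$ and $\Psi_w$ are bounded in every $C^s(J)$. By \eqref{Cs}, those of $q-q_0$ converge absolutely in $C^r(J)$, with norm at most $C(1+\|w\|_*)$. Also, $e_0^0$ is bounded below on $J$. Thus $g_w\in\GG$ for all $w\in\mathcal W$ if $B$ is large. For the zero sequence, $p=e_0$ and $\Psi=\widetilde e_0$ are infinitely differentiable on $J$.

{\bf Separation of the Bayes rules.} Fix $w$ and $\gamma>0$ with $\|w\|_*+\gamma\le1/4$. Let $k$ be a large multiple of $6$. For $j=0,1$, put $n=k+3j+1$ and obtain $w^j\in\mathcal W$ by adding $\gamma h_n^{r-r_0}$ to $w_n$. Then $\|w^j-w\|_*=\gamma$ and
\[
t_{w^j}-t_w=\gamma h_n^{r-r_0}\,\frac{\widetilde e_n-t_we_n}{p_{w^j}}.
\]
We have $b_n=b_{n+1}=0$ and $b_{n-1}=h_k^{r_0}\omega_{h_k,j}$, and all the $f_i$ vanish on $I$. By \eqref{eps} and \eqref{shift}, uniformly on $I$,
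\[
\widetilde e_n-t_we_n=\tfrac12\eta\Delta h_k^{r_0}\omega_{h_k,j}+O(\epsilon_k^2),\qquad \epsilon_k^2=o(h_k^{r_0}).
\]
Lemma \ref{lem:omega} now gives
\begin{equation}\label{sep}
\max_{j=0,1}|t_{w^j}(y)-t_w(y)|\ge c\gamma h_k^r\qquad\text{for all }y\in F_d.
\end{equation}

{\bf Closeness of the marginals.} Since $e_n^0=2\int q_0T_ng_0\,d\theta$, we have $|e_n^0|\le2e_0^0$. Together with $e_n=e_n^0+\eta\epsilon_nf_n$, this yields
\[
\int\frac{e_n^2}{p_w}\le C\Big(\int|e_n^0|+\epsilon_n^2\Big)\le C\epsilon_n^2.
\]
Therefore $\int(p_{w^j}-p_w)^2/p_w\le C_1h_k^{2r+D}$. The likelihood ratio $L_j$ of the two samples thus satisfies $\EE_wL_j^2\le\exp(C_1Nh_k^{2r+D})$.

As in the constrained risk inequality of Brown and Low~(1996), we have at each $y$
\[
|t_{w^j}-t_w|\le\EE_{w^j}|\widehat t-t_{w^j}|+\EE_w\big(L_j|\widehat t-t_w|\big).
\]
Apply the Cauchy--Schwarz inequality, square, sum over $j$ and integrate against $\mu$. By \eqref{sep}, every estimator satisfies
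\begin{equation}\label{key}
c\gamma^2h_k^{2r}\le\sum_{j=0}^1R_N(\mu;\widehat t,g_{w^j})+\exp(C_1Nh_k^{2r+D})\,R_N(\mu;\widehat t,g_w).
\end{equation}

{\bf Conclusion.} Let $k$ be the least multiple of $6$ with $Nh_k^{2r+D}\le1$, so that $h_k^{2r}\asymp\psi_d(N)$. Every nonempty open subset $\mathcal O$ of $\mathcal W$ contains a closed ball of radius $\gamma$ about some $w$ as above. By \eqref{key},
\begin{equation}\label{open}
\liminf_{N\to\infty}\ \psi_d(N)^{-1}\inf_{\widehat t}\sup_{w\in\mathcal O}R_N(\mu;\widehat t,g_w)>0.
\end{equation}
This proves (i).

For (ii), note that $p_w\in L^1$ and $t_w\in C^0(I)$ depend continuously on $w$, and the loss is bounded. Hence the sets
\[
\{w\in\mathcal W:R_N(\mu;\widehat t_N,g_w)\le i\alpha_N\text{ for all }N\ge i\},\qquad i=1,2,\dots,
\]
are closed. By \eqref{open} they have empty interior. Baire's theorem provides a $w$ that lies in none of them.

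For (iii), take the zero sequence for $w$, and put $\gamma=1/4$ and $\kappa=\tau-2r/(2r+D)$. Let $k$ be the least multiple of $6$ with $C_1Nh_k^{2r+D}\le\kappa\ln N$. Then $h_k^{2r}\asymp\psi_d(N/\ln N)$. The last term of \eqref{key} is $O(N^{\kappa-\tau})=O(\psi_d(N))=o(h_k^{2r})$, and (iii) follows. $\Box$

\medskip\noindent
{\bf Proof of Corollary \ref{cor}.} Take the family \eqref{q} with $q_0$ exponential, $r_0=r$, $d=0$ and $F_0=\{y\}$. Besides Assumption A, local smoothness and $p(y)>0$, BC require
\[
M^2=o(N),\qquad M\max_{l<M}\int U_l^4=o(N^3)
\]
for $M\asymp N^{1/(2r+(\beta\vee1)+1)}$. Both hold, since Lemma \ref{lem:U} bounds the second expression by $CM^{2\beta+1}\ln^2M=o(N^2)$. As $(\beta\vee1)+1<2\beta+3$, Theorem \ref{th:low}(ii) applies with $\alpha_N$ equal to the rate in \eqref{bc}. If $\beta>0$, then $(\beta\vee1)+1<2\beta+2$, and we may use $d=1$ and any point mass on $I$. $\Box$

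\medskip\noindent
{\bf Proof of Theorem \ref{th:sat}.} Since $\varphi_l(0)=0$, integration by parts gives the identity in \eqref{A}. The relation $(xL_l^{(2)})'=\sum_{k\le l}(k+1)L_k^{(0)}$ gives $\|\varphi_l'+\varphi_l/2\|^2=(2l+3)/6$. So Assumption A holds with $\beta=1$.

Let ${\bf A}=\EE\widehat{\bf A}$ and ${\bf C}=\EE\widehat{\bf C}$, so that $\vartheta={\bf A}^{-1}{\bf C}$ is the coefficient vector of $t_M$. If $f\in\mathcal V_M$ and $\|f\|=1$, then $\int xf^2\le4\langle\mathcal Lf,f\rangle\le4M+2$ by \eqref{ode}. Jensen's inequality gives $\int f^2p\ge(4M+3)^{-2}$. Hence the least eigenvalue of ${\bf A}$ is at least $cM^{-2}$. Since $\int t_M^2p\le\int t^2p\le4$, also $\|\vartheta\|\le CM$.

Summing the variances of the entries, with $\|\cdot\|_F$ the Frobenius norm, we get
\[
\EE\|\widehat{\bf A}-{\bf A}\|_F^2+\EE\|\widehat{\bf C}-{\bf C}\|^2\le CM^2/N=C\delta^2.
\]
By assumption $\delta=O(M^{-4})$, so $(\widehat{\bf A}+\delta{\bf I})^{-1}$ has operator norm $O_P(M^2)$. From
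\[
\widehat\vartheta-\vartheta=(\widehat{\bf A}+\delta{\bf I})^{-1}\big[\widehat{\bf C}-{\bf C}-(\widehat{\bf A}-{\bf A}+\delta{\bf I})\vartheta\big]
\]
we obtain $\|\widehat t_M-t_M\|=O_P(M^3\delta)=O_P(1/M)$.

Let $E\subset I$ have positive measure. By Lemma \ref{lem:sat}, $\int_E(\widehat t_M-t)^2\ge cM^{-3/2}$ with probability tending to one. Thus
\[
\liminf_{N\to\infty}M^{3/2}\int_ER_N(y;\widehat t_M,g)dy>0.
\]
Taking $E=I$ proves the first bound. If $M^{3/2}R_N(y;\widehat t_M,g)\to0$ on a set of positive measure, then by Egorov's theorem the convergence is uniform on some such $E$. This contradicts the last display. $\Box$

\begin{thebibliography}{99}
\bibitem{BC} Benhaddou, R. and Connell, M. A. (2021). Nonparametric empirical Bayes estimation based on generalized Laguerre series. arXiv:2112.09050. (All references to BC concern the arXiv text.)
\bibitem{BP} Benhaddou, R. and Pensky, M. (2013). Adaptive nonparametric empirical Bayes estimation via wavelet series: the minimax study. {\it J. Statist. Plann. Inference} {\bf 143}; arXiv:1205.0990.
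\bibitem{BL} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.} {\bf 24}, 2524--2535.
\bibitem{CW} Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\bibitem{GL} Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\it Ann. Statist.} {\bf 39}, 1608--1632.
\bibitem{Ma} Mattila, P. (1995). {\it Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\bibitem{Mu} Muckenhoupt, B. (1970). Mean convergence of Hermite and Laguerre series II. {\it Trans. Amer. Math. Soc.} {\bf 147}, 433--460.
\bibitem{NY} Nemirovsky, A. S. and Yudin, D. B. (1983). {\it Problem Complexity and Method Efficiency in Optimization}. Wiley.
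\bibitem{P} Pensky, M. (1997). A general approach to nonparametric empirical Bayes estimation. {\it Statistics} {\bf 29}, 61--80.
\bibitem{PA} Pensky, M. and Alotaibi, M. (2005). Generalization of linear empirical Bayes estimation via wavelet series. {\it Statist. Decisions} {\bf 23}, 181--198.
\bibitem{PW} Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\bibitem{R56} Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 157--163.
\bibitem{R83} Robbins, H. (1983). Some thoughts on empirical Bayes estimation. {\it Ann. Statist.} {\bf 11}, 713--723.
\bibitem{Si} Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. {\it Ann. Statist.} {\bf 7}, 890--902.
\bibitem{St} Stein, E. M. (1993). {\it Harmonic Analysis}. Princeton University Press.
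\bibitem{Sz} Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\end{thebibliography}

\end{document}
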